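\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\A}{\mathbb{A}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\numberwithin{equation}{section}

\begin{document}

\title{Sharper Hamming and Linear Programming Bounds for Asymmetric Quantum Codes from the MacWilliams Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2018, Hu, Yang and Yau found MacWilliams identities for asymmetric quantum codes and used them to give asymptotic Hamming and linear programming bounds, for relative distances at most $1/5$ and $0.1865$ respectively. We strengthen both bounds for codes of dimension at least two, which may be degenerate and non-additive. The asymmetric Hamming bound holds exactly, with no error term, if both distances are at most one fifth of the length, or the local dimension is at least $16$, or the length exceeds an absolute constant. Hence it can fail for at most finitely many parameter sets. For long qubit codes with relative distances $\delta_x,\delta_z\in(0,1/2)$, the rate is at most $R_D(\delta_x)+R_D(\delta_z)-1+o(1)$, where $R_D$ is the optimal exponent of Delsarte's linear program.
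\end{abstract}

\section{Introduction}

Quantum error correction began with the codes of Shor \cite{Shor} and Steane \cite{Steane}. Much of its theory runs parallel to classical coding theory, but one feature has no classical counterpart: different errors may act identically on a quantum code. Such a code is called degenerate, and the usual packing arguments do not apply to it.

In many devices phase errors are far more frequent than bit flips. This has motivated the study of asymmetric quantum codes, which have separate distances $d_x$ and $d_z$ for the two kinds of errors \cite{IM,Aly,SKR,WFLX}. Consider such a code of length $n$, dimension $K$ and local dimension $q$. If it is nondegenerate, counting dimensions gives the asymmetric Hamming bound
\begin{equation}\label{eq:Ham}
 K\,V_s(n)\,V_t(n)\le q^n,\qquad
 s=\Big\lfloor\frac{d_x-1}{2}\Big\rfloor,\quad t=\Big\lfloor\frac{d_z-1}{2}\Big\rfloor,
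\end{equation}
where $V_r(n)=\sum_{i\le r}\binom ni(q-1)^i$.

For degenerate codes the standard tool is the quantum MacWilliams identity of Shor and Laflamme \cite{SL}, developed further by Rains \cite{Rains98}. Ashikhmin and Litsyn \cite{AL} combined it with Delsarte's method \cite{Del} to bound symmetric codes asymptotically. Hu, Yang and Yau \cite{HYY} established MacWilliams identities for double and complete weight enumerators, and later treated nonbinary codes \cite{HYY2}. Write $\delta_x=d_x/n$ and $\delta_z=d_z/n$, and let $h_q$ be the $q$-ary entropy function. For qubits, the bounds stated in \cite{HYY} are \eqref{eq:Ham} up to a factor $2^{o(n)}$ when $\delta_x,\delta_z\le1/5$, and
\begin{equation}\label{eq:HYY}
 \frac{\log_2K}{n}\le h_2\Big(\frac12-\sqrt{\delta_x(1-\delta_x)}\Big)+h_2\Big(\frac12-\sqrt{\delta_z(1-\delta_z)}\Big)-1+o(1)
\end{equation}
when $\delta_x,\delta_z\le0.1865$. Both derivations use a numerical maximization; see also Remark \ref{rem:gap}.

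Much has happened recently for symmetric and for classical codes. Zhang and Chen \cite{ZC1,ZC2} proved the symmetric quantum Hamming bound for degenerate codes, and Grishin and Zabokritskiy \cite{GZ} proved a strengthened form of it. These theorems do not give \eqref{eq:Ham} even for $d_x=d_z$, because \eqref{eq:Ham} counts the larger set of errors whose $X$- and $Z$-parts have independent supports. The two classical bounds of McEliece, Rodemich, Rumsey and Welch (MRRW) \cite{MRRW} were improved in \cite{OAI} and by Alrabiah and Guruswami \cite{AG}, who used classical--quantum channels. Salmon \cite{Sal1,Sal2} showed that such channels attain the exact exponent $R_D(\delta)$ of the binary Delsarte program. Zhang and Chen \cite{ZC3} carried the new classical methods over to symmetric quantum codes, with a possible loss caused by degeneracy. We know of no corresponding results for general asymmetric codes.

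The purpose of this paper is to draw stronger conclusions from the double MacWilliams identity. We assume only that $K\ge2$; the codes need not be pure, additive or of CSS type. We prove that \eqref{eq:Ham} holds exactly in each of the following cases (Theorems \ref{thm:Ham1}, \ref{thm:Ham2} and \ref{thm:Ham3}):
\begin{itemize}
\item $\max(d_x,d_z)\le n/5$ or $\min(d_x,d_z)\le2$, for all $n$ and $q$;
\item $q\ge16$, for all $n$, $d_x$ and $d_z$;
\item $n\ge n_0$, for all $q$, $d_x$ and $d_z$, where $n_0$ is an absolute constant.
\end{itemize}
We do not compute $n_0$, and the finitely many remaining parameter sets stay open. We also prove an asymptotic bound for every $q$ (Theorem \ref{thm:LP}). For qubits and $0<\delta_x,\delta_z<1/2$, together with the theorem of \cite{Sal2}, it gives
\[
 \frac{\log_2K}{n}\le R_D(\delta_x)+R_D(\delta_z)-1+o(1).
\]
At every such pair of distances this is strictly below \eqref{eq:HYY}, and also below the analogue of \eqref{eq:HYY} formed with the second MRRW bound.

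The paper is arranged as follows. Section \ref{sec:codes} fixes notation, and Section \ref{sec:enum} recalls the double weight enumerators and their MacWilliams identity. Section \ref{sec:Kraw} contains the key inequality and two estimates needed to apply it. The upper bounds are proved in Section \ref{sec:upper}.

\section{Asymmetric quantum codes}\label{sec:codes}

Let $q\ge2$ be an integer and put $\gamma=q-1$. Let $\A$ be an abelian group of order $q$, for instance $\mathbb Z_q$ or $\mathbb F_q$. Fix a symmetric nondegenerate bicharacter $\chi$ of $\A$ and extend it multiplicatively to $\A^n$. The Hamming weight of $a\in\A^n$ is written $|a|$. On $(\mathbb C^q)^{\otimes n}$ define
\[
 X(a)|x\rangle=|x+a\rangle,\qquad Z(b)|x\rangle=\chi(b,x)|x\rangle,
\]
and let $E[i,j]=\{X(a)Z(b):|a|=i,\ |b|=j\}$.

\begin{defn}
Let $Q\subseteq(\mathbb C^q)^{\otimes n}$ be a subspace of dimension $K$ with orthogonal projection $P$. An operator $e$ is detectable if $PeP$ is a scalar multiple of $P$. For positive integers $d_x,d_z$, we call $Q$ an $((n,K,d_z/d_x))_q$ code if every $e\in E[i,j]$ with $i<d_x$ and $j<d_z$ is detectable.
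\end{defn}

For $q=2$ this is the definition of \cite{HYY}, except that the distances are not required to be maximal. Measuring one coordinate gives the following standard propagation rule.

\begin{lem}\label{lem:punct}
Suppose that an $((n,K,d_z/d_x))_q$ code with $K\ge2$ exists. If $d_z\ge2$, there is an $((n-1,K,(d_z-1)/d_x))_q$ code. If $d_x\ge2$, there is an $((n-1,K,d_z/(d_x-1)))_q$ code. In particular $n\ge d_x+d_z-1$.
\end{lem}
\begin{proof}
Let $d_z\ge2$. The projection $|c\rangle\langle c|$ on the first coordinate is a linear combination of $Z$-operators on that coordinate. So $P(|c\rangle\langle c|\otimes I)P=p_cP$, and $p_c>0$ for some $c$. The map $T=p_c^{-1/2}\langle c|\otimes I$ is isometric on $Q$. If $e$ acts on the other coordinates with $X$-weight below $d_x$ and $Z$-weight below $d_z-1$, then $T^\dagger eT=p_c^{-1}|c\rangle\langle c|\otimes e$ is detectable. Thus $TQ$ is the required code. For $d_x$, use the common eigenbasis of the $X$-operators instead. After $d_x+d_z-2$ steps the dimension is still at least two, so the length is still positive.
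\end{proof}

\section{Double weight enumerators}\label{sec:enum}

Following \cite{HYY}, the double weight distributions of $Q$ are
\[
 C_{i,j}=\frac1{K^2}\sum_{e\in E[i,j]}|\Tr(eP)|^2,\qquad
 C^\perp_{i,j}=\frac1K\sum_{e\in E[i,j]}\Tr(ePe^\dagger P).
\]
The Cauchy--Schwarz inequality, applied to $PeP$ and $P$, shows that
\begin{equation}\label{eq:basic}
 C_{0,0}=1,\qquad 0\le C_{i,j}\le C^\perp_{i,j},\qquad
 C_{i,j}=C^\perp_{i,j}\ \text{ if } i<d_x \text{ and } j<d_z.
\end{equation}
We always write $F_{i,j}$ for the coefficient of $z^iw^j$ in a polynomial $F(z,w)$. In particular the two distributions define enumerators $C(z,w)$ and $C^\perp(z,w)$. The notation $F\preceq D$ means coefficientwise inequality.

A polynomial of \emph{length} $k$ is a real polynomial $G$ of degree at most $k$, with $k$ regarded as part of the data. Lengths add under multiplication. The MacWilliams transform of $G$ is
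\[
 G^*(z)=q^{-k/2}(1+\gamma z)^k\,G\Big(\frac{1-z}{1+\gamma z}\Big).
\]
It satisfies $G^{**}=G$ and $(GH)^*=G^*H^*$. For $b\in\A^k$ we have
\begin{equation}\label{eq:char}
 \sum_{a\in\A^k}\chi(a,b)z^{|a|}=(1+\gamma z)^{k-|b|}(1-z)^{|b|}.
\end{equation}
Hence, with $\hat g(b)=\sum_a g(a)\chi(a,b)$,
\begin{equation}\label{eq:Fourier}
 G(z)=\sum_a g(a)z^{|a|}\quad\text{implies}\quad G^*(z)=q^{-k/2}\sum_b\hat g(b)z^{|b|}.
\end{equation}
For $F(z,w)$ of degree at most $n$ in each variable, put
\[
 F^*(z,w)=q^{-n}(1+\gamma z)^n(1+\gamma w)^n\,F\Big(\frac{1-w}{1+\gamma w},\frac{1-z}{1+\gamma z}\Big).
\]
This is again an involution. It exchanges the variables: the transform of $G(z)H(w)$ is $H^*(z)G^*(w)$.

\begin{thm}[\cite{HYY,HYY2}]\label{thm:Mac}
Every code of dimension $K$ satisfies $C^\perp=K\,C^*$.
\end{thm}
\begin{proof}
Expand $P$ in the orthogonal basis $X(a')Z(b')$. For $e=X(a)Z(b)$, the commutation relations give
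\[
 \Tr(ePe^\dagger P)=q^{-n}\sum_{a',b'}\chi(b,a')\overline{\chi(a,b')}\,\big|\Tr\big(X(a')Z(b')P\big)\big|^2.
\]
Multiply by $z^{|a|}w^{|b|}/K$, sum over $a$ and $b$, and use \eqref{eq:char}.
\end{proof}

\section{Krawtchouk polynomials and the key inequality}\label{sec:Kraw}

The Krawtchouk polynomials $P_r(x)=P_r(x;n)$ are defined by
\[
 (1+\gamma z)^{n-x}(1-z)^x=\sum_rP_r(x)z^r.
\]
Put $v_r=\binom nr\gamma^r$. We use the following standard facts, valid for integers $0\le i,r\le n$ \cite{MS,Lev}:
\begin{gather}
 |P_r(i)|\le P_r(0)=v_r,\qquad P_r(1)=v_r\Big(1-\frac{qr}{\gamma n}\Big),\qquad v_iP_r(i)=v_rP_i(r),\label{eq:Kfacts}\\
 \gamma(n-i)\big(P_r(i)-P_r(i+1)\big)=qrP_r(i)+i\big(P_r(i-1)-P_r(i)\big).\label{eq:diff}
\end{gather}
The Lloyd polynomial $L_t(x)=\sum_{r\le t}P_r(x)$ equals $P_t(x-1;n-1)$, and $L_t(0)=V_t(n)$.

In terms of coefficients, $F^*_{i,j}=q^{-n}\sum_{r,r'}F_{r,r'}P_j(r)P_i(r')$. By the last formula of \eqref{eq:Kfacts}, the pairing
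\[
 \langle F,D\rangle=\sum_{i,j}\frac{F_{i,j}D_{i,j}}{v_iv_j}
\]
therefore satisfies $\langle F,D^*\rangle=\langle F^*,D\rangle$. The next lemma is the key inequality of \cite{HYY}, written for generating functions.

\begin{lem}\label{lem:key}
Let $Q$ be an $((n,K,d_z/d_x))_q$ code. Let $F$ be a real polynomial of degree at most $n$ in each variable, and let $M>0$. Assume that
\begin{enumerate}
\item $F^*_{0,0}>0$ and $F^*_{i,j}\ge0$ for all $i,j$;
\item $F_{i,j}\le0$ if $i\ge d_x$ or $j\ge d_z$;
\item $F_{i,j}\le MF^*_{i,j}$ if $i<d_x$ and $j<d_z$.
\end{enumerate}
Then $K\le M$. If $K=M$, then $C_{i,j}=0$ at every pair where the inequality in 3) is strict.
\end{lem}
\begin{proof}
Let $\sum'$ denote summation over $i<d_x$, $j<d_z$. By Theorem \ref{thm:Mac} and \eqref{eq:basic},
\[
 K{\sum}'\frac{F^*_{i,j}C_{i,j}}{v_iv_j}\le K\langle F^*,C\rangle=\langle F,C^\perp\rangle
 \le{\sum}'\frac{F_{i,j}C_{i,j}}{v_iv_j}\le M{\sum}'\frac{F^*_{i,j}C_{i,j}}{v_iv_j}.
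\]
The sum at the two ends is positive, and both assertions follow.
\end{proof}

\begin{rem}\label{rem:gap}
Two points need care when $F=G(z)H(w)$. First, condition 3) compares $G$ with $H^*$ and $H$ with $G^*$. The product form of the key inequality in \cite{HYY} compares each factor with its own transform, which is a different condition when $G\ne H$. Second, if both factors have negative coefficients beyond the respective distances, then condition 2) fails somewhere in the region $i\ge d_x$, $j\ge d_z$. This happens for the product of two MRRW polynomials used in \cite{HYY} for \eqref{eq:HYY}, and it is an obstacle even for pure codes. We do not use the asymptotic bounds of \cite{HYY}. For $K\ge2$, both follow from the results below.
\end{rem}

Our first estimate makes the crossed comparison for Hamming balls. Let $\mathcal B_s\subseteq\A^n$ be the ball of radius $s$ about $0$, and put $\Omega_s(i)=|\mathcal B_s\cap(a+\mathcal B_s)|$ for any $a$ of weight $i$. Note that $\Omega_s(0)=V_s(n)$ and that $\Omega_s(i)=0$ for $i>2s$. As in \cite{MRRW}, we control a Krawtchouk polynomial through the ratios of its consecutive values.

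\begin{lem}\label{lem:Lloyd}
Let $s,t\ge1$ and $2\max(s,t)+1\le n/5$. Then
\[
 \frac{\Omega_s(i)}{V_s(n)}<\Big(\frac{L_t(i)}{V_t(n)}\Big)^2\qquad\text{for }1\le i\le2s.
\]
\end{lem}
\begin{proof}
The function $\xi(\rho)=\rho(\frac45-\rho)/(1-\rho^2)$ has derivative $\frac45(\rho-\frac12)(\rho-2)/(1-\rho^2)^2$. So it decreases from $\frac15$ to $0$ on $[\frac12,\frac45]$. For $0\le i\le2s$ let $\rho_i$ be the point of this interval with $\xi(\rho_i)=i/n$. Then $\frac45=\rho_0>\rho_1>\cdots$, and the defining equation can be written as
\begin{equation}\label{eq:rho}
 (n-i)(1-\rho_i)=\frac n5+i\Big(\frac1{\rho_i}-1\Big).
\end{equation}

We first bound $L=L_t$ from below. We claim that for $0\le i\le2s$,
\begin{equation}\label{eq:ratio}
 L(i)>0,\qquad L(i+1)\ge\rho_iL(i),\qquad L(i+2)\ge\rho_iL(i+1).
\end{equation}
For $i=0$ the first two inequalities follow from \eqref{eq:Kfacts}, because $q/\gamma\le2$ and $2t<n/5$. For $i\ge1$ they follow from the case $i-1$. To prove the third, put $\varepsilon=1-L(i+2)/L(i+1)$. Equation \eqref{eq:diff} for length $n-1$ gives
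\[
 \gamma(n-1-i)\varepsilon=qt+i\Big(\frac{L(i)}{L(i+1)}-1\Big)\le qt+i\Big(\frac1{\rho_i}-1\Big).
\]
Divide by $\gamma$ and use $2t\le n/5-1$ and \eqref{eq:rho}. We obtain
\[
 (n-1-i)\varepsilon\le(n-i)(1-\rho_i)-1\le(n-1-i)(1-\rho_i),
\]
which proves \eqref{eq:ratio}. From now on fix $1\le i\le2s$ and put $j=\lceil i/2\rceil$. By \eqref{eq:ratio},
\begin{equation}\label{eq:Llow}
 \Big(\frac{L(i)}{V_t(n)}\Big)^2\ge\prod_{l=0}^{j-1}\rho_{2l}^4.
\end{equation}

Next we bound $\Omega_s(i)$ from above. Set $V_r=0$ for $r<0$. Termwise comparison shows that $\gamma V_{r-1}(m)\le V_r(m)$ whenever $2r\le m$. Suppose that $x\in\mathcal B_s\cap(a+\mathcal B_s)$ has $u$ nonzero entries on the support of $a$. Then $x-a$ has at least $i-u$ nonzero entries there. So the weight of $x$ off this support is at most $s-\max(u,i-u)\le s-\max(u,j)$. Hence
\begin{equation}\label{eq:Oup}
 \Omega_s(i)\le\sum_u\binom iu\gamma^uV_{s-\max(u,j)}(n-i)\le2^i\gamma^jV_{s-j}(n-i)\le(4\gamma)^jV_{s-j}(n-2j).
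\end{equation}
For odd $i$ the last step uses $V_r(m+1)=V_r(m)+\gamma V_{r-1}(m)\le2V_r(m)$.

For $0\le l<j$ put $m=n-2l$ and $r=s-l$. Since $\binom{m-2}{u-1}=\frac{u(m-u)}{m(m-1)}\binom mu$ and $m-2r=n-2s\ge\frac45n+1$, we have
\[
 \frac{4\gamma V_{r-1}(m-2)}{V_r(m)}\le\frac{4r(m-r)}{m(m-1)}
 =1-\frac{(m-2r)^2-m}{m(m-1)}\le1-\Big(\frac{4n}{5m}\Big)^2.
\]
The product of the left sides over $l$ is $(4\gamma)^jV_{s-j}(n-2j)/V_s(n)$. In view of \eqref{eq:Llow} and \eqref{eq:Oup}, it remains to show that the right side is less than $\rho^4$, where $\rho=\rho_{2l}$. As $m/n=1-\xi(\rho)=(1-\frac45\rho)/(1-\rho^2)$, this is equivalent to $(1+\rho^2)(5-4\rho)^2<16(1-\rho^2)$, that is, to
\[
 16\rho^4-40\rho^3+57\rho^2-40\rho+9<0.
\]
This quartic is convex, since $192\rho^2-240\rho+114$ has no real root. Its values at $\frac12$ and $\frac45$ are $-\frac34$ and $-\frac{279}{625}$. So it is negative on the whole interval.
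\end{proof}

Our second estimate lets us prescribe the signs of coefficients. Put
\[
 \ell(z)=1+(\sqrt q-1)z,\qquad y(z)=\frac{(\sqrt q+1)z-1}{\ell(z)}.
\]
As polynomials of length one, $\ell$ and $\ell y$ satisfy
\begin{equation}\label{eq:eigen}
 \ell^*=\ell,\qquad(\ell y)^*=-\ell y.
\end{equation}
The function $y$ increases on $[0,\infty]$, with $y(0)=-1$, $y(1)=1$ and $y(\infty)=(\sqrt q+1)/(\sqrt q-1)<6$.

Let $G=g_0+\dots+g_kz^k$ with $k\ge1$ and all $g_i>0$. Then $\mu_G(z)=zG'(z)/(kG(z))$ is an increasing homeomorphism from $[0,\infty]$ onto $[0,1]$. We write $y_G=y\circ\mu_G^{-1}$. This is a continuous, strictly increasing function from $[0,1]$ to $[-1,6]$. The following lemma is a form of the familiar asymptotics of large powers \cite{OR,FS}. Saddle-point estimates of a related kind were applied to self-dual codes by Rains \cite{Rains03}.

\begin{lem}\label{lem:power}
Fix $G$ as above and integers $0\le r\le m$. Let $n=kN+m$. As $N\to\infty$, uniformly in $0\le i\le n$,
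\[
 \frac{[z^i]\,G^N\ell^my^r}{[z^i]\,G^N\ell^m}=y_G(i/n)^r+o(1).
\]
\end{lem}
\begin{proof}
By compactness it suffices to treat sequences along which $i/n$ tends to some $\xi\in[0,1]$. Put $\zeta=\mu_G^{-1}(\xi)$ and $c_j=[z^j]G^N$. For $\xi<1$ we show that
\begin{equation}\label{eq:limit}
 c_{i-l}/c_i\to\zeta^l\qquad\text{for each fixed }l\ge1.
\end{equation}
This gives $[z^i](G^NR)/c_i\to R(\zeta)$ for every fixed polynomial $R$, and hence the assertion.

Let $0<\xi<1$. Choose $\zeta_N$ with $\mu_G(\zeta_N)=i/(kN)$, so that $\zeta_N\to\zeta$. The numbers $c_j\zeta_N^j/G(\zeta_N)^N$ form the law of a sum $S_N$ of $N$ independent identically distributed variables on $\{0,\dots,k\}$, and $S_N$ has mean $i$. The point masses of the summands are bounded away from zero. So the local central limit theorem applies uniformly, and $\Pr(S_N=i-l)\sim(2\pi\operatorname{Var}S_N)^{-1/2}$ for each fixed $l\ge0$. This proves \eqref{eq:limit}.

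Let $\xi=0$. The coefficient $c_j$ is a weighted count of $N$-tuples with sum $j$. A tuple with sum $j-1$ has at least $N-j+1$ zeros, and a tuple with sum $j$ has at most $j$ ones. Changing a zero into a one shows that $(N-j+1)g_1c_{j-1}\le jg_0c_j$. This proves \eqref{eq:limit} with $\zeta=0$.

Finally let $\xi=1$. Apply the preceding case to the reversed polynomials and the index $n-i$. The quotient in the lemma then tends to the quotient of the coefficients of $z^m$ in $\ell^my^r$ and $\ell^m$, which is $y(\infty)^r$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

Throughout this section $s$ and $t$ are as in \eqref{eq:Ham}.

\subsection{The Hamming bound for small distances or large alphabets}

\begin{thm}\label{thm:Ham1}
Let $Q$ be an $((n,K,d_z/d_x))_q$ code. If $\max(d_x,d_z)\le n/5$ or $\min(d_x,d_z)\le2$, then $KV_s(n)V_t(n)\le q^n$. If $3\le d_x,d_z\le n/5$ and equality holds, then $Q$ is nondegenerate, that is, $C_{i,j}=0$ for all $(i,j)\ne(0,0)$ with $i\le2s$ and $j\le2t$.
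\end{thm}
\begin{proof}
We use the Lloyd-square polynomial of \cite{Del,AL} in each variable. Put $F_{i,j}=v_iv_j\Omega_s(i)\Omega_t(j)$, which vanishes if $i\ge d_x$ or $j\ge d_z$. The function $a\mapsto\Omega_s(|a|)$ is the convolution square of the indicator of $\mathcal B_s$, so its Fourier transform is $L_s(|b|)^2$. By \eqref{eq:Fourier},
\[
 F^*_{i,j}=q^{-n}v_iv_jL_t(i)^2L_s(j)^2.
\]
For all $i$ and $j$ we have
\[
 \frac{\Omega_s(i)}{V_s(n)}\le\Big(\frac{L_t(i)}{V_t(n)}\Big)^2,\qquad
 \frac{\Omega_t(j)}{V_t(n)}\le\Big(\frac{L_s(j)}{V_s(n)}\Big)^2.
\]
If $s=0$ or $t=0$, this is clear from $L_0=1$ and from $\Omega_0(j)=0$ for $j>0$. Otherwise it follows from Lemma \ref{lem:Lloyd}. Lemma \ref{lem:key} now applies with $M=q^n/(V_s(n)V_t(n))$. The statement on equality follows from the strict inequality in Lemma \ref{lem:Lloyd}.
\end{proof}

\begin{example}
For $m\ge4$, the CSS code built from the binary Hamming code has $n=2^m-1$, $K=2^{n-2m}$ and $d_x=d_z=3\le n/5$. Since $V_1(n)=2^m$, it attains the bound of Theorem \ref{thm:Ham1}.
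\end{example}

For large alphabets, Lemma \ref{lem:punct} reduces all other parameters to this range.

\begin{thm}\label{thm:Ham2}
If $q\ge16$, every $((n,K,d_z/d_x))_q$ code with $K\ge2$ satisfies $KV_s(n)V_t(n)\le q^n$.
\end{thm}
\begin{proof}
We use induction on $s+t$. By symmetry let $s\ge t$. Lowering the distances if necessary, let $d_x=2s+1$ and $d_z=2t+1$. By Theorem \ref{thm:Ham1} and Lemma \ref{lem:punct} we may assume that
\[
 t\ge1,\qquad 2s+2t+1\le n\le10s+4.
\]
Two applications of Lemma \ref{lem:punct} and the induction hypothesis give $KV_{s-1}(n-2)V_t(n-2)\le q^{n-2}$. Put
\[
 \alpha=\frac{n(n-1)}{s(n-s)},\qquad\beta=\frac{n(n-1)}{(n-t)(n-t-1)}.
\]
Termwise comparison gives $V_t(n)\le\beta V_t(n-2)$. It also gives
\begin{align*}
 V_s(n)&=V_s(n-2)+2\gamma V_{s-1}(n-2)+\gamma^2V_{s-2}(n-2)\\
 &\le\Big(1+\gamma\,\frac{n-s-1}{s}+2\gamma+\gamma\,\frac{s-1}{n-s}\Big)V_{s-1}(n-2)=(1+\gamma\alpha)V_{s-1}(n-2).
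\end{align*}
So it suffices to show that $\beta+\gamma\alpha\beta\le(\gamma+1)^2$. From $t\le(n-1)/4$ we get $\beta<2$. Since $\gamma\ge15$, it is enough to prove $\alpha\beta\le33/2$.

If $s=1$, then $t=1$ and $5\le n\le14$, so $\alpha\beta=n^2/(n-2)\le49/3$. If $s\ge2$, put $\sigma=s/n\in[\frac1{12},\frac12]$ and $\tau=t/n\le\min(\sigma,\frac14)$. Then $(1-1/n)^2\le1-1/(n-t)$, and therefore
\[
 \alpha\beta\le\frac1{\sigma(1-\sigma)(1-\tau)^2}.
\]
For $\sigma\le\frac14$ this is at most $1/(\sigma(1-\sigma)^3)\le12^4/11^3<16$. For $\sigma\ge\frac14$ it is at most $256/27$.
\end{proof}

\subsection{The linear programming bound}

We build the polynomial $F$ from large powers of polynomials of a fixed length.

\begin{defn}
A nonzero polynomial $G$ of length $k\ge1$ is \emph{admissible} if $G$ and $G^*$ have nonnegative coefficients. It is \emph{strictly admissible} if all $k+1$ coefficients of both are positive. For admissible $G$ put
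\[
 \mu(G)=\frac{G'(1)}{kG(1)},\qquad
 \lambda(G)=\frac1k\log_q\frac{G^*(1)}{G^*(0)}=1+\frac1k\log_q\frac{G(0)}{G(1)}.
\]
Define $\Lambda_q(0)=1$ and $\Lambda_q(\delta)=\inf\{\lambda(G):G\text{ admissible},\ \mu(G)<\delta\}$ for $0<\delta\le1$.
\end{defn}

Here $G^*(1)=q^{k/2}G(0)$ and $G^*(0)=q^{-k/2}G(1)$ are positive. The polynomial $G=1$ shows that the infimum is over a nonempty set. Taking a power of $G$ changes neither $\mu$ nor $\lambda$. Adding a small positive multiple of $\ell^k$ makes $G$ strictly admissible, so we may restrict the infimum to strictly admissible polynomials.

The next lemma overcomes the second obstacle in Remark \ref{rem:gap}, by means of a multiplier that is not a product.

\begin{lem}\label{lem:tensor}
Let $G,H$ be strictly admissible of the same length $k$, with $\mu(G)<\delta_x\le1$ and $\mu(H)<\delta_z\le1$. Suppose that
\[
 G(z)H(w)\preceq\kappa\,H^*(z)G^*(w)
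\]
for some $\kappa\ge1$. Then for all large $n$, every $((n,K,d_z/d_x))_q$ code with $d_x\ge\delta_xn$ and $d_z\ge\delta_zn$ has $K\le\frac53\kappa^{n/k}$.
\end{lem}
\begin{proof}
We have $y_G(\mu(G))=y_H(\mu(H))=y(1)=1$. So $\omega=\min(y_G(\delta_x),y_H(\delta_z))$ exceeds $1$. Take a continuous function from $[-6,6]^2$ to $[-1,1]$ that equals $1$ where both arguments are at most $1$, and equals $-1$ where at least one argument is at least $\omega$. By the Weierstrass theorem, some real polynomial $\psi$ is uniformly within $1/8$ of it.

Write $n=kN+m$ with $\deg\psi\le m<\deg\psi+k$, and define
\[
 U=G(z)^NH(w)^N\ell(z)^m\ell(w)^m,\qquad F=U\,\psi\big(y(z),y(w)\big).
\]
Both are polynomials of degree at most $n$ in each variable. By \eqref{eq:eigen},
\[
 U^*=H^*(z)^NG^*(w)^N\ell(z)^m\ell(w)^m,\qquad F^*=U^*\,\psi\big({-y(w)},-y(z)\big).
\]
All $U_{i,j}$ and $U^*_{i,j}$ with $0\le i,j\le n$ are positive, and $U\preceq\kappa^NU^*$. Apply Lemma \ref{lem:power} to each monomial of $\psi$ and each of the finitely many values of $m$. Uniformly in $i$ and $j$, we get
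\[
 \frac{F_{i,j}}{U_{i,j}}=\psi\big(y_G(i/n),y_H(j/n)\big)+o(1),\qquad
 \frac{F^*_{i,j}}{U^*_{i,j}}=\psi\big({-y_{G^*}(j/n)},-y_{H^*}(i/n)\big)+o(1).
\]
Let $n$ be large. The first formula shows that $F\preceq\frac54U$, and that $F_{i,j}<0$ if $i\ge\delta_xn$ or $j\ge\delta_zn$. In the second formula both arguments lie in $[-6,1]$, so $\frac34U^*\preceq F^*$. Thus Lemma \ref{lem:key} applies with $M=\frac53\kappa^N$.
\end{proof}

It remains to arrange the crossed comparison at a negligible cost. We add to each polynomial a small multiple of the transform of the other. This is a two-function version of the symmetrization $f\mapsto f\pm\hat f$ used in sign uncertainty problems \cite{CG}.

\begin{thm}\label{thm:LP}
Fix $q\ge2$, $\delta_x,\delta_z\in[0,1]$ and $\varepsilon>0$. For all large $n$, every $((n,K,d_z/d_x))_q$ code with $K\ge2$, $d_x\ge\delta_xn$ and $d_z\ge\delta_zn$ satisfies
\[
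 \frac{\log_qK}{n}\le\Lambda_q(\delta_x)+\Lambda_q(\delta_z)-1+\varepsilon.
\]
In particular, if $\Lambda_q(\delta_x)+\Lambda_q(\delta_z)<1$, there is no such code for large $n$.
\end{thm}
\begin{proof}
First let $\delta_x,\delta_z>0$. Choose strictly admissible polynomials $A,B$ and a number $0<\eta<1$ such that $\mu(A)+\eta<\delta_x$, $\mu(B)+\eta<\delta_z$ and
\[
 \theta:=\lambda(A)+\lambda(B)-1\le\Lambda_q(\delta_x)+\Lambda_q(\delta_z)-1+\varepsilon/3.
\]
After taking powers, $A$ and $B$ have a common length $k$ with $\eta^{-2/k}\le q^{\varepsilon/3}$. Scale them so that $A(1)=B(1)=1$. Then $A^*(1)B^*(1)=q^{k\theta}$. Put $\kappa=\max(1,q^{k\theta}\eta^{-2})$, and choose $\alpha\ge A^*(1)/\eta$ and $\beta\ge B^*(1)/\eta$ with $\alpha\beta=\kappa$. The polynomials
\[
 G=A+B^*/\beta,\qquad H=B+A^*/\alpha
\]
are strictly admissible. Each added term has coefficient sum at most $\eta$. Hence $\mu(G)\le\mu(A)+\eta<\delta_x$, and likewise $\mu(H)<\delta_z$. Since $\alpha\beta\ge1$, both
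\[
 \alpha H^*-G=(\alpha-1/\beta)B^*\qquad\text{and}\qquad\beta G^*-H=(\beta-1/\alpha)A^*
\]
have nonnegative coefficients. So $G(z)H(w)\preceq\kappa H^*(z)G^*(w)$, and Lemma \ref{lem:tensor} gives $K\le\frac53\kappa^{n/k}$ for large $n$. If $\kappa=1$, this excludes $K\ge2$. Otherwise $K\le\frac53q^{n(\theta+\varepsilon/3)}$, which gives the assertion.

Next let $\delta_z=0<\delta_x$. Take a strictly admissible $G$ of length $k$ with $\mu(G)<\delta_x$ and $\lambda(G)\le\Lambda_q(\delta_x)+\varepsilon/2$. Choose $\omega$ with $1<\omega<y_G(\delta_x)$, write $n=kN+m$ with $1\le m\le k$, and put
\[
 f=G^N\ell^m(\omega-y),\qquad\text{so that}\qquad f^*=(G^*)^N\ell^m(\omega+y).
\]
The coefficients of $\ell(\omega+y)$ are positive, and hence so are those of $f^*$. By Lemma \ref{lem:power}, $[z^i]f<0$ for $\delta_xn\le i\le n$ when $n$ is large. Take $F(z,w)=f(z)$. Then $F^*=q^{-n/2}(1+\gamma z)^nf^*(w)$. From $f=f^{**}$ and \eqref{eq:Kfacts} we get $F_{i,0}\le q^{-n/2}v_if^*(1)$, while $F^*_{i,0}=q^{-n/2}v_if^*(0)$. Lemma \ref{lem:key} yields $K\le f^*(1)/f^*(0)=O(q^{n\lambda(G)})$, as required.

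The case $\delta_x=0<\delta_z$ is symmetric, and the case $\delta_x=\delta_z=0$ is trivial.
\end{proof}

To bound $\Lambda_q$ we use the channels introduced into this subject by Alrabiah and Guruswami \cite{AG}. A \emph{symmetric channel} consists of a finite-dimensional unitary representation $a\mapsto W_a$ of $\A$ and a density matrix $\sigma$. Its outputs are $\sigma_a=W_a\sigma W_a^\dagger$. Their average $\bar\sigma$ commutes with every $W_a$. Restricting to its support, we assume that it is invertible. The pretty good measurement has the outcome distribution
\[
 p(a)=q^{-1}\Tr\big(\bar\sigma^{-1/2}\sigma\bar\sigma^{-1/2}\sigma_a\big),
\]
and we call $1-p(0)$ the \emph{error} of the channel. Its Holevo information is $S(\bar\sigma)-S(\sigma)$, where $S$ is the von Neumann entropy to base $q$. Let $J_q(\delta)$ be the infimum of the Holevo information over symmetric channels with error less than $\delta$.

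Channels were converted into Delsarte polynomials in \cite{Sal1}. We need the analogous statement for admissible polynomials. Its proof is the usual truncation to typical subspaces.

\begin{lem}\label{lem:channel}
For $0<\delta\le1$ we have $\Lambda_q(\delta)\le J_q(\delta)$.
\end{lem}
\begin{proof}
Fix a channel with error less than $\delta$, and fix $\varepsilon>0$. Put $\tau=\sigma^{\otimes k}$ and $\bar\tau=\bar\sigma^{\otimes k}$, and extend $W_a$ to $a\in\A^k$ by tensor products. Let $\Pi$ be the spectral projection of $\bar\tau$ for the eigenvalues at least $q^{-k(S(\bar\sigma)+\varepsilon)}$. Obtain $\tau_1$ from $\tau$ by replacing the eigenvalues above $q^{-k(S(\sigma)-\varepsilon)}$ with zero, and put $\tau'=\Pi\tau_1\Pi$.

The projection $\Pi$ commutes with every $W_a$, so $\Tr(\Pi\tau)=\Tr(\Pi\bar\tau)$. By the law of large numbers, this number and $\Tr\tau_1$ tend to $1$ as $k\to\infty$. The gentle measurement inequality $\|\tau-\Pi\tau\Pi\|_1\le2\sqrt{1-\Tr(\Pi\tau)}$ then shows that $\|\tau-\tau'\|_1\to0$.

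For Hermitian $R,T$ define
\[
 \phi_a(R,T)=q^{-k}\Tr\big(\bar\tau^{-1/2}R\,\bar\tau^{-1/2}W_aTW_a^\dagger\big)=\phi_{-a}(T,R),
\]
and put $g(a)=\phi_a(\tau',\tau')$. Up to the factor $q^{-k}$, the matrix $(g(a-a'))$ is the Gram matrix of the positive semidefinite operators $W_a\bar\tau^{-1/4}\tau'\bar\tau^{-1/4}W_a^\dagger$. Hence $g\ge0$ and $\hat g\ge0$.

For $T=\tau$ and for $T=\tau'$, the average of $W_aTW_a^\dagger$ over $a$ is at most $\bar\tau$. Splitting $R$ into its positive and negative parts, we obtain $\sum_a|\phi_a(R,T)|\le\|R\|_1$ for these $T$. Since $\phi_a(\tau,\tau)=\prod_lp(a_l)$, it follows that
\[
 \sum_a\Big|g(a)-\prod_lp(a_l)\Big|\le2\|\tau-\tau'\|_1\to0.
\]
By \eqref{eq:Fourier}, $G=\sum_ag(a)z^{|a|}$ is therefore admissible for large $k$, with $G(1)\to1$ and $\mu(G)\to1-p(0)<\delta$. Finally,
\[
 G(0)\le q^{-k}\big\|\bar\tau^{-1/2}\Pi\tau_1\Pi\bar\tau^{-1/2}\big\|\,\Tr\tau'
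 \le q^{k(S(\bar\sigma)-S(\sigma)-1+2\varepsilon)}.
\]
Thus $\lambda(G)\le S(\bar\sigma)-S(\sigma)+2\varepsilon+o(1)$, and the lemma follows.
\end{proof}

Let $\mathrm{LP}_n(d)$ be the value of Delsarte's program. This is the maximum of $A(1)$ over the admissible polynomials $A=1+\sum_{i\ge d}A_iz^i$ of length $n$. For $q=2$ put $R_D(\delta)=\limsup_n\frac1n\log_2\mathrm{LP}_n(\lceil\delta n\rceil)$. We quote three classical results, each for $0<\delta<1/2$.
\begin{itemize}
\item $J_2(\delta)$ is strictly smaller than the second MRRW exponent, and hence than $h_2(\frac12-\sqrt{\delta(1-\delta)})$ \cite[Theorems 2 and 3]{AG}.
\item $J_2(\delta)=R_D(\delta)$ \cite{Sal2}.
\item $R_D(\delta)<\frac12$ if $\delta>\frac12-\frac1\pi$ \cite[Theorem 1.1]{Sal1}.
\end{itemize}
They are used only in the next corollary, which follows from them by Theorem \ref{thm:LP} and Lemma \ref{lem:channel}.

\begin{cor}\label{cor:binary}
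Let $0<\delta_x,\delta_z<1/2$. As $n\to\infty$, every $((n,K,d_z/d_x))_2$ code with $K\ge2$, $d_x\ge\delta_xn$ and $d_z\ge\delta_zn$ satisfies
\[
 \frac{\log_2K}{n}\le R_D(\delta_x)+R_D(\delta_z)-1+o(1).
\]
The main term is strictly smaller than that of \eqref{eq:HYY}. Moreover, for fixed $\delta>\frac12-\frac1\pi=0.18169\ldots$ and large $n$, no qubit code with $K\ge2$ has $\min(d_x,d_z)\ge\delta n$.
\end{cor}

By comparison, the main term of \eqref{eq:HYY} is still positive at $\delta_x=\delta_z=0.1865$.

\begin{rem}
Lemma \ref{lem:key} cannot do better than the product of the two classical programs. Let $A$ and $B$ be optimal for $\mathrm{LP}_n(d_x)$ and $\mathrm{LP}_n(d_z)$, and put $D=A(z)B(w)$. For any $F$ and $M$ as in that lemma,
\[
 MF^*_{0,0}\ge F_{0,0}\ge\langle F,D\rangle=\langle F^*,D^*\rangle\ge F^*_{0,0}\,q^{-n}A(1)B(1).
\]
Hence $M\ge q^{-n}\mathrm{LP}_n(d_x)\mathrm{LP}_n(d_z)$.
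\end{rem}

\subsection{The Hamming bound for long codes}

For qubits we must first keep each relative distance away from $1$.

\begin{lem}\label{lem:corner}
Every $((n,K,d_z/d_x))_2$ code with $K\ge2$ and $d_x,d_z\ge2$ has $\max(d_x,d_z)\le2n/3$.
\end{lem}
\begin{proof}
By symmetry it suffices to bound $d_x$. Suppose that $\beta=2d_x/n-1$ exceeds $1/3$. By Lemma \ref{lem:punct}, $\beta\le1$. Put $u_i=1-2i/n$ and
\[
 F=(1+w)\sum_i\binom ni(\beta+u_i)z^i.
\]
Since $\sum_i\binom niu_iz^i=(1+z)^{n-1}(1-z)$, we find that
\[
 F^*=(\beta+w)\sum_i\binom ni(1+u_i)z^i.
\]
We have $\beta+u_i\le0$ for $i\ge d_x$, and $\beta+u_i\le\frac{1+\beta}2(1+u_i)$ for all $i$. Lemma \ref{lem:key} gives $K\le(1+\beta)/(2\beta)<2$, a contradiction.
\end{proof}

\begin{thm}\label{thm:Ham3}
There is an absolute constant $n_0$ such that, for all $q\ge2$, every $((n,K,d_z/d_x))_q$ code with $K\ge2$ and $n\ge n_0$ satisfies $KV_s(n)V_t(n)\le q^n$. Moreover, only finitely many tuples $(q,n,K,d_x,d_z)$ with $K\ge2$ can be the parameters of a code that violates this inequality.
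\end{thm}
\begin{proof}
By Theorem \ref{thm:Ham2} it suffices to treat each $q\le15$ separately. Suppose that for one such $q$ there are violating codes with $n\to\infty$. Pass to a subsequence along which $d_x/n\to\delta_x$ and $d_z/n\to\delta_z$. By Theorem \ref{thm:Ham1}, all these codes have $d_x,d_z\ge3$, and $\max(\delta_x,\delta_z)\ge1/5$. Both $\delta_x/2$ and $\delta_z/2$ are less than $\gamma/q$, by Lemma \ref{lem:corner} if $q=2$ and by Lemma \ref{lem:punct} if $q\ge3$. Since $V_r(n)\le q^{nh_q(r/n)}$ for $r/n\le\gamma/q$, the violation implies
\begin{equation}\label{eq:viol}
 \liminf\frac{\log_qK}{n}\ge1-h_q(\delta_x/2)-h_q(\delta_z/2).
\end{equation}

The classical $q$-ary symmetric channel with crossover probability $x$ has error $2x-qx^2/\gamma$ and Holevo information $1-h_q(x)$. If $0<\delta/2<\gamma/q$, choose $x\in(\delta/2,\gamma/q)$ so close to $\delta/2$ that this error is less than $\delta$. Then choose $\delta'$ strictly between the error and $\delta$. Lemma \ref{lem:channel} gives
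\[
 \Lambda_q(\delta')\le1-h_q(x)<1-h_q(\delta/2).
\]
If $\delta=0$, put $\delta'=0$, so that $\Lambda_q(\delta')=1-h_q(\delta/2)$. Define $\delta_x'$ and $\delta_z'$ in this way. For large $n$ our codes have $d_x\ge\delta_x'n$ and $d_z\ge\delta_z'n$. At least one of $\delta_x,\delta_z$ is positive, so Theorem \ref{thm:LP} gives
\[
 \limsup\frac{\log_qK}{n}\le\Lambda_q(\delta_x')+\Lambda_q(\delta_z')-1<1-h_q(\delta_x/2)-h_q(\delta_z/2).
\]
This contradicts \eqref{eq:viol} and proves the first assertion. A violating code with $K\ge2$ must therefore have $q\le15$, $n<n_0$, $K\le q^n$ and $d_x,d_z\le n$, which proves the second.
\end{proof}

\end{document}
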